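\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\alg}{\texttt{BORIS}}
\allowdisplaybreaks

\title{How Much of Its Policy Must an Opponent Reveal?\\
Sharp Thresholds for No-Regret Learning in Markov Games}
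\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study no-regret learning in Markov games when the opponent's past policies are revealed imperfectly: the action prescribed at each state reaches the player through a noisy channel. We determine exactly when $\sqrt K$ regret over $K$ episodes survives, with polynomial dependence on the horizon. The condition is that the probability of every transition event can be estimated from one signal, without bias and with at most the variance of one real transition. Under this condition a new algorithm, \alg, has $\sqrt K$ regret with unknown dynamics and general function approximation. Any violation of the condition can be amplified into a family of games with regret exponent above $1/2$. We then study what lies beyond the threshold. Suppose that the opponent's action changes transition probabilities by a relative amount $\gamma$, and that each entry of its policy is revealed with probability $\gamma^\kappa$. The optimal exponent is $1/2$ if and only if $\kappa\le2$. As $\gamma\to0$, it tends to $1-1/\kappa$ for $2<\kappa<3$, and it equals $1$ for $\kappa>3$. So the regret degrades gradually from $K^{1/2}$ to $K^{2/3}$ and then jumps to linear.
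\end{abstract}

\section{Introduction}

An agent in a Markov game faces dynamics that change whenever the other agents change their behavior. Competing with the best fixed policy in hindsight is then exponentially hard if the agent sees only its own trajectories \citep{liu2022}. The difficulty disappears in the \emph{policy revealing} setting, where the opponent discloses its policy after each episode. There, \citet{liu2022} obtained $\sqrt K$ regret in tabular games, and the algorithm \texttt{DORIS} of \citet{zhan2022} obtained it with general function approximation.

Both results require a complete and exact disclosure, and \citet{zhan2022} leave weaker information structures open. A disclosure may instead cover a random sample of the states, or be randomized for privacy. This is not a small perturbation. The value of a policy involves products of $H$ entries of the opponent's policy, where $H$ is the horizon. If each entry is seen with probability $\rho$, importance weighting can have second moment $\rho^{-H}$. On the other hand, an opponent with little control over the transitions should have less need to reveal. This leads to the following question:

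\begin{center}
\textbf{\textit{How accurately must an opponent reveal its policy, relative to its control over the game, for no-regret learning to be possible?}}
\end{center}

\paragraph{Our Contributions.}
First, we identify a condition on the revealing channel and a single transition, called \emph{transparency}, under which $\sqrt K$ regret is achievable with general function approximation (Theorem~\ref{thm:upper}). The algorithm rounds every value function to random bits, which stops the variance from compounding over the horizon. Second, we prove that the condition is necessary, for every channel that identifies the opponent's mixed action (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dich}). Third, for an opponent of small influence $\gamma$ that reveals each entry with probability $\rho$, we find three phases (Theorem~\ref{thm:phase}):
\[
\begin{array}{c|ccc}
\text{revealed fraction}&\rho\ge\gamma^2&\rho=\gamma^{\kappa},\ 2<\kappa<3&\rho\le10^{-5}\gamma^3\\ \hline
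\text{regret exponent}&1/2&1-1/\kappa+o(1)&1
\end{array}
\]
In all three phases $\rho$ may be far below $\gamma$, the fraction needed in general to simulate even one transition from the signal. The middle phase rests on an inequality for Markov chains whose constant depends on neither the horizon nor the number of states (Lemma~\ref{lem:key}).

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\clip(x)$ for the projection of $x$ onto $[-1,1]$. Total variation distance is $\TV$. Inequalities between vectors are coordinatewise, and $\BO(\cdot)$ hides absolute constants.

\subsection{Related works}

\paragraph{Learning against an adversarial opponent.}
Running Hedge over policies with optimistic value estimates is due to \citet{liu2022} and \citet{zhan2022}, and we keep that outer loop. Our lower bounds hide a sequence of actions, as does the lower bound of \citet{liu2022} for unrevealed policies. Without revealing, sublinear regret is known for weaker benchmarks \citep{tian2021,liu2026}. \citet{schl2026} compare full and bandit feedback on adversarial transitions. We know of no earlier regret bound for policies revealed through a noisy channel.

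\paragraph{Estimation from noisy data.}
Unbiased estimation of nonlinear functions is used for online learning with noisy inputs by \citet{cesa2011}. Erasure thresholds occur in population recovery \citep{psw2017}, where the target is a single conjunction. Transparency is related to the less noisy order \citep{km1977,pw2017}, but differs from it (Remark~\ref{rem:ln}). Our tree construction uses a second-moment recursion familiar from broadcasting on trees \citep{ekps2000}.

\paragraph{Branching programs.}
A cube-root threshold appears in the coin problem \citep{bgz2021}, which suggests why $\gamma^3$ matters here. A potential on pairs of states, related to the one in Lemma~\ref{lem:key}, is used for regular branching programs by \citet{brry2014}. Our linear lower bound adapts the polarization technique of \citet{sv2003}.

\paragraph{Function approximation.}
We take the closure assumption and the subsampled bonus from \citet{wsy2020}, and the complexity measure from \citet{ajz2023}. Truncation of heavy-tailed gains is standard \citep{bcl2013}.

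\section{Preliminaries}

\subsection{Markov Games}
A game has a finite state space $\SC$, finite action sets $\A$ for the player and $\B$ for the opponent, a horizon $H$ and a start state $s_1$. Let $\X=\SC\times\A\times\B$. At step $h$, the triple $x\in\X$ gives the player a reward $r_h(x)\in[0,1]$, and the next state is drawn from $P_h(\cdot|x)$. Both $r$ and $P$ are unknown. The player's expected return under policies $\mu,\nu$ is $V^{\mu\times\nu}$.

\subsection{Noisy Policy Revealing}
A \emph{table} is a deterministic Markov policy $\nu=(\nu_h(s))_{h,s}$ of the opponent. A \emph{revealing channel} is a known kernel $R(z|b)$ from $\B$ to a finite set of signals.

In episode $t$, the player chooses $\mu^t$ and the opponent simultaneously chooses a table $\nu^t$. Both may depend on earlier episodes. The player observes the states, both actions and its rewards along the trajectory. Afterwards it receives independent signals
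\[
z^t_{h,s}\sim R(\cdot\,|\,\nu^t_h(s)),\qquad h\in[H],\ s\in\SC.
\]
For a finite class $\Pi$ of Markov policies,
\[
\reg(K)=\max_{\mu\in\Pi}\sum_{t=1}^K\big(V^{\mu\times\nu^t}-V^{\mu^t\times\nu^t}\big).
\]
The tables lie in a set $\Pi'$ fixed before play, of which the player needs only a bound on the size. For an oblivious opponent, $|\Pi'|\le K$. An opponent with a randomized Markov policy draws a table from it and plays that table. By Azuma's inequality, this changes the regret by $\BO(H\sqrt{K\log(2|\Pi|/\delta)})$ with probability $1-\delta$.

Write $(Rg)(b)=\sum_zR(z|b)g(z)$. Throughout, we assume that the rows $R(\cdot|b)$ are linearly independent. Then there is $M\ge1$ such that every $v\in[0,1]^\B$ equals $Rg$ for some $g$ with $R(g^2)\le M$. Randomized response is one example. Another is the \emph{erasure channel} $R_\rho$, which outputs $b$ with probability $\rho>0$ and a blank otherwise. It has $M=1/\rho$.

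\begin{definition}[Regret exponent]
Fix $\B$, $R$ and a family of games, and let $\Pi$ consist of all deterministic Markov policies. The regret exponent is the infimum of those $\alpha$ for which some algorithm and constant $C$ guarantee
$\reg(K)\le C(|\SC||\A|H)^CK^\alpha$
with probability at least $2/3$, for every game in the family, every $K$ and every opponent.
\end{definition}

All families below contain two-armed stochastic bandits, so their exponents lie in $[1/2,1]$.

\subsection{Function Approximation}
The player is given classes $\FC_h$ of functions $\X\to[0,1]$.

\begin{assumption}[Closure]\label{ass:closed}
For all $h$ and $E\subseteq\SC$, the functions $r_h$ and $P_h(E|\cdot)$ belong to $\FC_h$.
\end{assumption}

Let $N\ge2$ bound the sup-norm covering number of each $\FC_h$ at scale $1/(2K)$. Let $d\ge1$ bound the generalized Eluder dimension, meaning that for all $h$ and $x_1,\dots,x_K\in\X$,
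\begin{equation}\label{eq:dim}
\sum_{t=1}^K\ \sup_{f\in\FC_h-\FC_h}\frac{f(x_t)^2}{1+\sum_{k<t}f(x_k)^2}\le d .
\end{equation}
One can take $d$ to be the Eluder dimension up to logarithmic factors \citep{zhg2023}. In linear Markov games, Assumption~\ref{ass:closed} holds with $d$ and $\log N$ nearly linear in the feature dimension. In tabular games, it holds with $\FC_h=[0,1]^\X$. The $t$-th summand is then $1/(1+n)$, where $n$ counts earlier occurrences of $x_t$, so $d$ and $\log N$ are $\BO(|\X|\log 2K)$.

\section{Algorithm: \alg}

\paragraph{Transparency.}
Define
\[
\KC=\big\{u\in[0,1]^\B:\ Rg=u\text{ and }R(g^2)\le u\text{ for some real function }g\big\}.
\]
Thus $u\in\KC$ if one signal gives an unbiased estimate of $u(b)$ with variance at most $u(b)(1-u(b))$, whatever $b$ is. The estimate may fall outside $[0,1]$.

\begin{assumption}[Transparency]\label{ass:trans}
For all $h,s,a$ and $E\subseteq\SC$, the vector $(P_h(E|s,a,b))_{b\in\B}$ belongs to $\KC$.
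\end{assumption}

With exact revealing, $\KC=[0,1]^\B$ and every game is transparent. In general $\KC$ is convex, by Jensen's inequality. Rescaling the definition of $M$ gives
\begin{equation}\label{eq:box}
[Mc^2,c]^\B\subseteq\KC\qquad\text{for }0<c\le1/M.
\end{equation}

\paragraph{\alg.}
Binary Optimistic hypeRpolicy mIrror deScent (Algorithm~\ref{alg:main}) maintains a distribution $w^t$ on $\Pi$, the hyperpolicy. Its evaluation step in episode $t$ uses the data $(x^k_h,r^k_h,s^k_{h+1})_{k<t}$ and has three parts. We suppress the index $t$.

\begin{itemize}
\item \textbf{Regression on bits.}
Fix $1/K$-nets $\GC'_h\subseteq\FC_h$ and
\[
\GC_h\subseteq\{f\in\FC_h:f(s,a,\cdot)\in\KC\text{ for all }s,a\}
\]
of these two sets, each of size at most $N$. Let $\widehat r_h\in\GC_h'$ be a least-squares fit to the rewards. For $T\in\{0,1\}^\SC$, let $\widehat f^{\,T}_h\in\GC_h$ be a least-squares fit to the targets $T(s^k_{h+1})$. Ties are broken in a fixed order.

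\item \textbf{Optimism inside $\KC$.}
Let $\mathcal D_h$ be the set of differences of members of $\GC_h\cup\GC_h'$. Let $\CC_h$ be the weighted subsample of $(x_h^k)_{k<t}$ given by Lemma~\ref{lem:core} below, and let $\|f\|_{\CC_h}^2$ be the weighted sum of $f^2$ over it. Set
\begin{gather*}
e_h(x)=\min\Big\{1,\ \frac2K+\beta\max_{f\in\mathcal D_h}\frac{|f(x)|}{(1+\|f\|_{\CC_h}^2)^{1/2}}\Big\},\\
\lambda=\frac1{H+1},\qquad\theta=\frac{\lambda}{12H^2M},\qquad\theta_h=(1-\lambda)^{H-h}\theta,\\
\bar r_h=\min\{2H\theta,\ \theta_h(1+\widehat r_h)+2e_h\}.
\end{gather*}
For the policy $\mu$ being evaluated, define
\begin{equation}\label{eq:u}
u^T_{h,s}(b)=\sum_a\mu_h(a|s)\big[(1-\lambda)\widehat f^{\,T}_h(s,a,b)+\bar r_h(s,a,b)\big].
\end{equation}
Since $\theta_h\ge\theta/3$, the function $\bar r_h/\lambda$ takes values in $[Mc^2,c]$ for $c=1/(6HM)$. By \eqref{eq:box} and convexity, $u^T_{h,s}\in\KC$. Let $g^T_{h,s}$ be a function $g$ witnessing this.

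\item \textbf{Multilinear substitution.}
For $F:\{0,1\}^\SC\to\mathbb R$, let $\widetilde F$ be its multilinear extension to $\mathbb R^\SC$. Given the signals of the current episode, define
\begin{equation}\label{eq:est}
F_1(T)=T(s_1),\qquad F_{h+1}(T)=\widetilde F_h\Big(\big(g^T_{h,s}(z_{h,s})\big)_{s\in\SC}\Big),\qquad X_t(\mu)=F_{H+1}(\mathbf 0).
\end{equation}
\end{itemize}

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: step size $\eta$, confidence radius $\beta$. Let $w^1$ be uniform on $\Pi$.
\For{$t=1,\dots,K$}
\State Play $\mu^t\sim w^t$. Observe the trajectory and the signals $z^t$.
\State Compute $X_t(\mu)$ by \eqref{eq:est} for each $\mu\in\Pi$.
\State Set $w^{t+1}(\mu)\propto w^t(\mu)\exp\big(\clip(\eta X_t(\mu))\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The function $F_{h+1}$ depends on $T$ only through the regression targets. Hence the algorithm reads signals only at $s_1$ and at previously visited states. The subsample comes from the following lemma, proved in Appendix~\ref{app:tools}.

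\begin{lemma}\label{lem:core}
Any sequence of at most $K$ points $x_k\in\X$ has a subsample $\CC$ of at most $m_0=\BO(d\log N)$ points, with weights in $[K]$, such that
\[
\frac12\le\frac{1+\|f\|_\CC^2}{1+\sum_kf(x_k)^2}\le2\qquad\text{for all }f\in\mathcal D_h.
\]
\end{lemma}

\section{Theoretical Guarantees}

\subsection{Transparency Is Sufficient}
For $\delta\in(0,1)$, let
\[
\ell=\log(8|\Pi|/\delta),\qquad\iota=d\log N\log(2|\X|K)+\log(HK|\Pi||\Pi'|/\delta).
\]

\begin{theorem}[Regret under noisy revealing]\label{thm:upper}
Suppose Assumptions~\ref{ass:closed} and \ref{ass:trans} hold. Run \alg{} with $\eta=\sqrt{\ell/K}$ and $\beta=C\sqrt\iota$, for a large absolute constant $C$. With probability at least $1-\delta$,
\[
\reg(K)\le\BO\big(MH^4\sqrt{dK\iota}\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The channel costs one factor of $M$ in total, although noise enters at all $H$ steps. The number of states appears only inside a logarithm.

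\subsection{Transparency Is Necessary}

\begin{theorem}[Every violation can be amplified]\label{thm:lower}
Let $u\in[0,1]^\B\setminus\KC$. There are integers $A,C\ge2$, depending only on $u$ and $R$, such that for each $n$ some game has the following properties.
\begin{enumerate}
\item It has at most $C$ states, $A$ player actions and horizon at most $Cn$. Each transition either ignores the opponent or selects between two states with probabilities $u(b)$ and $1-u(b)$.
\item For every $K\ge A^n$ and every algorithm, some opponent with i.i.d.\ tables forces
\[
\reg(K)\ge(2^n/6-6)\sqrt K
\]
with probability at least $1/2$, against a class of $A^n$ deterministic Markov policies.
\end{enumerate}
The algorithm may know the game and use history-dependent policies.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To combine the two theorems, describe the opponent's control by a channel $W$ from $\B$ to a finite set $\mathcal Y$. A \emph{$W$-game} is one whose transitions have the form $P_h(\cdot|s,a,b)=\sum_yW(y|b)P'_h(\cdot|s,a,y)$ for some kernels $P_h'$.

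\begin{corollary}[Dichotomy]\label{cor:dich}
The family of $W$-games has regret exponent $1/2$ if and only if $W(J|\cdot)\in\KC$ for every $J\subseteq\mathcal Y$.
\end{corollary}

\begin{proof}
In a $W$-game, $P_h(E|s,a,\cdot)$ is a convex combination of the vectors $W(J|\cdot)$. If these lie in $\KC$, apply Theorem~\ref{thm:upper} with the tabular classes and with $\Pi'$ the set of all tables. If $u=W(J|\cdot)\notin\KC$, the games of Theorem~\ref{thm:lower} are $W$-games. Taking $K=A^n$ and $n\to\infty$ shows that the exponent is at least $1/2+1/\log_2A$.
\end{proof}

For erasures the condition is explicit.

\begin{lemma}\label{lem:erasure}
For $R_\rho$, a vector $u\in[0,1]^\B$ is in $\KC$ if and only if
\[
\Big(\sqrt{u(b)(1-u(b'))}-\sqrt{u(b')(1-u(b))}\Big)^2\le\rho\qquad\text{for all }b,b'.
\]
\end{lemma}

\begin{proof}
The case $\rho=1$ is clear. Otherwise, an unbiased $g$ is determined by its value $c$ at the blank, and its variance under $b$ is $(1/\rho-1)(u(b)-c)^2$. So $u\in\KC$ exactly when the intervals with centers $u(b)$ and radii $\sqrt{\rho u(b)(1-u(b))/(1-\rho)}$ share a point. This holds exactly when they intersect pairwise. Write $u(b)=\sin^2x$ and $u(b')=\sin^2y$ with $x,y\in[0,\pi/2]$. The two intervals intersect when
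\[
\sin(x+y)\,|\sin(x-y)|\le\sqrt{\rho/(1-\rho)}\,\sin(x+y)\cos(x-y),
\]
which is equivalent to $\sin^2(x-y)\le\rho$.
\end{proof}

\begin{remark}\label{rem:ln}
Transparency tests one event at a time, so it can hold when $R$ is not less noisy than $W$. Take $b=\pm1$, $y\in\{\pm1,\pm2\}$ and $W(y|b)=(1+\eps by)/4$. Lemma~\ref{lem:erasure} gives the threshold $\rho=(9/4+o(1))\eps^2$ as $\eps\to0$. For $R_\rho$ to be less noisy than $W$, $\rho$ must be at least the contraction coefficient of $W$ \citep{pw2017}. A uniform input shows that this is at least $\E[\E[b|y]^2]=5\eps^2/2$.
\end{remark}

\paragraph{Comparison with existing works.}
The algorithms of \citet{liu2022} and \citet{zhan2022} need the exact policy of the opponent. When it is available, \texttt{DORIS} has a smaller bound than Theorem~\ref{thm:upper} and needs a weaker completeness assumption. Theorem~\ref{thm:upper} keeps the $\sqrt K$ rate under noise, and by Corollary~\ref{cor:dich} it does so for every pair $(W,R)$ for which any algorithm can. Theorem~\ref{thm:lower} holds even though the player receives a signal about every entry of the policy. Like \texttt{DORIS}, \alg{} is not computationally efficient.

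\section{Extension: Learning below the Threshold}\label{sec:ext}

Let $|\B|\ge2$ and $\gamma\in(0,1)$. A game has \emph{influence at most $\gamma$} if
\[
P_h(s'|s,a,b)\le\frac{1+\gamma}{1-\gamma}\,P_h(s'|s,a,b')\qquad\text{for all }h,s,a,b,b',s'.
\]
An example is any game in which a binary action of the opponent is flipped with probability $(1-\gamma)/2$ before it takes effect. Rewards are unrestricted. Let $\alpha(\gamma,\rho)$ be the regret exponent of this family under $R_\rho$.

\begin{theorem}[Phase diagram]\label{thm:phase}\leavevmode
\begin{enumerate}
\item[(a)] $\alpha(\gamma,\rho)=1/2$ if and only if $\rho\ge\gamma^2$.
\item[(b)] For $2<\kappa<3$, $\lim_{\gamma\to0}\alpha(\gamma,\gamma^\kappa)=1-1/\kappa$.
\item[(c)] $\alpha(\gamma,\rho)<2/3$ if $\gamma\le1/3$ and $\rho\ge C\gamma^3\log^2(1/\gamma)$, for an absolute constant $C$.
\item[(d)] $\alpha(\gamma,\rho)=1$ if $\rho\le10^{-5}\gamma^3$.
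\end{enumerate}
\end{theorem}

\subsection{Algorithm: \texttt{BORIS-E}}
Below the threshold we give up bounded variance and control a moment of order $p\in(3/2,2]$. The hyperpolicy update is unchanged, and the evaluation step becomes model based.

Let $n_h(x)$ count the visits before episode $t$, and let $\iota'=C|\SC|\log(2|\X|HK/\delta)$ for a large absolute constant $C$. Set $e_h(x)=\min\{1,\sqrt{\iota'/n_h(x)}\}$, with $e_h(x)=1$ at unvisited $x$. Choose a model $\widetilde P$ of influence at most $\gamma$ that is within total variation $e_h(x)/2$ of the empirical transition wherever $e_h(x)<1$. If there is none, choose any model of influence at most $\gamma$. Let $\widetilde r_h$ equal $r_h$ at visited triples and zero elsewhere, and put $\bar r_h=\widetilde r_h+He_h\in[0,2H]$.

Fix $\mu$ and a default action $b_0$. For a node $i=(h,s)$, let $P_i$ and $\bar r_i$ be $\widetilde P_h(\cdot|s,a,\nu_h^t(s))$ and $\bar r_h(s,a,\nu^t_h(s))$, averaged over $a\sim\mu_h(\cdot|s)$. Define $P_i^0$ in the same way with $b_0$ in place of $\nu^t_h(s)$. Let $\xi_i\in\{0,1\}$ indicate that entry $i$ is revealed. The player computes
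\begin{equation}\label{eq:estE}
\begin{gathered}
\widehat P_i=P_i^0+\frac{\xi_i}\rho(P_i-P_i^0),\qquad
\widehat q_1=\mathbf 1_{s_1},\qquad
\widehat q_{h+1}=\sum_s\widehat q_{h,s}\widehat P_{h,s},\\
X_t(\mu)=\sum_i\widehat q_i\,\frac{\xi_i}{\rho}\,\bar r_i .
\end{gathered}
\end{equation}
It uses the step size $\eta=(\ell/K)^{1/p}\sqrt\rho/(20H^2)$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Upper bound]\label{thm:mid}
Suppose the game has influence at most $\gamma$, and $p\in(3/2,2]$ satisfies
\begin{equation}\label{eq:cond}
64\Big(\frac{2\gamma}{1-\gamma}\Big)^p\rho^{1-p}\le2p-3.
\end{equation}
Against any adaptive opponent, with probability at least $1-\delta$, \texttt{BORIS-E} has
\[
\reg(K)\le\BO\big(H^2\rho^{-1/2}K^{1/p}\ell^{1-1/p}+H^3\sqrt{|\X|K\iota'}\big).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low2}\leavevmode
\begin{enumerate}
\item[(a)] If $3\rho<\gamma^2$, then $\alpha(\gamma,\rho)\ge1-\log(1/\gamma)/\log(1/(3\rho))$.
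\item[(b)] Fix $\gamma$ and $\rho\le10^{-5}\gamma^3$. For every $n\ge2$ there is a game of influence at most $\gamma$ with four player actions, $\mathrm{polylog}(n)$ states and horizon $n\,\mathrm{polylog}(n)$ in which the following holds. For every $K\le2^{n-1}$ and every algorithm, some opponent with i.i.d.\ tables forces $\reg(K)\ge3K/16-6\sqrt K$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

These are proved in Appendices~\ref{app:mid} and \ref{app:low2}.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(a) Let $u=P_h(E|s,a,\cdot)$. The two square roots in Lemma~\ref{lem:erasure} are within a factor $(1+\gamma)/(1-\gamma)$ of each other, and their sum is at most $1$ by Cauchy--Schwarz. So they differ by at most $\gamma$, and Theorem~\ref{thm:upper} applies when $\rho\ge\gamma^2$. They differ by exactly $\gamma$ when $u$ takes the two values $(1\pm\gamma)/2$, so Theorem~\ref{thm:lower} applies when $\rho<\gamma^2$.

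(b) Every $p\in(3/2,\kappa/(\kappa-1))$ satisfies \eqref{eq:cond} for small $\gamma$. Theorem~\ref{thm:low2}(a) gives the matching lower limit.

(c) Take $2p-3=1/\log(1/\gamma)$. The left side of \eqref{eq:cond} is at most $576\gamma^{3-2p}(\rho/\gamma^3)^{1-p}\le576e(\rho/\gamma^3)^{-1/2}$, so $C=(576e)^2$ suffices.

(d) Take $K=2^{n-1}$ in Theorem~\ref{thm:low2}(b).
\end{proof}

\paragraph{Intuition for the jump.}
To pass one bit reliably to the environment, the opponent can bias a random walk for about $\gamma^{-2}$ steps. The walk spreads over about $\gamma^{-1}$ states, and a Markov policy must store the bit at each of them. The bit therefore occupies about $\gamma^{-3}$ entries. If $\rho\ll\gamma^3$, usually none of them is revealed. Theorem~\ref{thm:mid} shows that no other game lets the opponent hide a bit much more cheaply.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

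Fix the data before episode $t$, a policy $\mu$ and a table $\nu$. For the analysis, define random vectors $T_h\in\{0,1\}^\SC$ backward in time by
\[
T_{H+1}=\mathbf 0,\qquad T_h(s)=\mathbf 1\big\{Z_{h,s}<u^{T_{h+1}}_{h,s}(\nu_h(s))\big\}.
\]
Here the $Z_{h,s}$ are uniform on $[0,1]$ and independent of each other and of everything else. Let $\bar V_h(s)=\E_ZT_h(s)$.

\subsection{Step 1: Bound the Variance}

\begin{lemma}\label{lem:var}
Given the past and $\nu^t=\nu$, we have $\E X_t(\mu)=\bar V_1(s_1)$ and $\E X_t(\mu)^2\le1$.
\end{lemma}

\begin{proof}
Condition on $T_{h+1}$ and on the signals of the steps before $h$. This fixes $F_h$. The vectors $T_h$ and $(g^{T_{h+1}}_{h,s}(z_{h,s}))_s$ each have independent coordinates, with the same means $m_s$. By the definition of $\KC$, each coordinate of the second has variance at most that of the first.

Expand $\widetilde F_h(y)=\sum_{J\subseteq\SC}c_J\prod_{s\in J}(y_s-m_s)$. For any $y$ with independent coordinates of means $m_s$,
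\[
\E\widetilde F_h(y)=c_\emptyset,\qquad\E\widetilde F_h(y)^2=\sum_Jc_J^2\prod_{s\in J}\Var(y_s).
\]
Hence $\E F_{h+1}(T_{h+1})=\E F_h(T_h)$ and $\E F_{h+1}(T_{h+1})^2\le\E F_h(T_h)^2$. This sequence starts at the bit $T_1(s_1)$ and ends at $X_t(\mu)$.
\end{proof}

The proof allows $u^T_{h,s}$ to depend on $T$ in any way. This is why a regression estimate can replace the true transition.

\subsection{Step 2: Prove Optimism}

\begin{lemma}\label{lem:opt}
With probability at least $1-\delta/4$, for all $t\in[K]$, $\mu\in\Pi$ and $\nu\in\Pi'$,
\[
0\le\bar V_1(s_1)-\theta_1(H+V^{\mu\times\nu})\le4\,\E_{\mu\times\nu}\sum_{h=1}^He_h(x_h).
\]
\end{lemma}

\begin{proof}
First fix $t,h$ and a deterministic $T$. By the two assumptions, some $f^\circ\in\GC_h$ is within $1/K$ of $P_hT$. For $f\in\GC_h$, the excess loss
\[
(f(x^k_h)-T(s^k_{h+1}))^2-(P_hT(x^k_h)-T(s^k_{h+1}))^2
\]
is bounded by $1$ in absolute value. Its conditional mean is $(f-P_hT)(x_h^k)^2$, and its conditional variance is at most four times that mean. By Freedman's inequality, with probability $1-\delta'$, for every $f$ its sum lies between one half and twice the sum of the means, up to $\BO(\log(N/\delta'))$. Comparing $\widehat f_h^{\,T}$ with $f^\circ$ gives
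$\sum_{k<t}(\widehat f_h^{\,T}-f^\circ)(x_h^k)^2=\BO(\log(N/\delta'))$.
If $\log(1/\delta')=\BO(\iota)$, Lemma~\ref{lem:core} and the choice of $\beta$ then give
\begin{equation}\label{eq:regress}
|\widehat f_h^{\,T}(x)-P_hT(x)|\le\frac1K+\beta\max_{f\in\mathcal D_h}\frac{|f(x)|}{(1+\|f\|_{\CC_h}^2)^{1/2}}\qquad\text{for all }x.
\end{equation}

Now fix $Z$. For $h<H$, the vector $T_{h+1}$ is determined by $\mu$, $\nu$ and the triple $(\widehat f^{\,T_{h+2}}_{h+1},\widehat r_{h+1},\CC_{h+1})$. This triple ranges over a fixed set of size at most $N^2(1+|\X|K)^{m_0}$. A union bound with $\log(1/\delta')=\BO(\iota)$ shows that \eqref{eq:regress} holds at $T=T_{h+1}$ for all $t,h,\mu,\nu$, except with probability $\delta/(4K)$ over the data.

By Fubini's theorem and Markov's inequality, with probability $1-\delta/4$ over the data, the exceptional $Z$ have measure at most $1/K$. On this event,
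\[
|\E_Z\widehat f_h^{\,T_{h+1}}-P_h\bar V_{h+1}|\le e_h .
\]
The rewards are noiseless, so the least-squares comparison also gives $|\widehat r_h-r_h|\le e_h$.

Let $\bar Q_h=(1-\lambda)\E_Z\widehat f_h^{\,T_{h+1}}+\bar r_h$. By \eqref{eq:u}, $\bar V_h$ is the average of $\bar Q_h$ under $\mu\times\nu$. Let $Q_h^+,V_h^+\le2H$ be the true value functions for the rewards $1+r_h$. We show by backward induction that $\bar Q_h\ge\theta_hQ_h^+$. Where $\bar r_h=2H\theta$, this follows from $\widehat f^{\,T}_h\ge0$. Elsewhere,
\[
\bar Q_h\ge(1-\lambda)P_h\bar V_{h+1}+\theta_h(1+r_h)\ge\theta_hQ^+_h,
\]
because $(1-\lambda)\theta_{h+1}=\theta_h$. In the other direction,
\[
\bar Q_h-\theta_hQ^+_h\le(1-\lambda)P_h(\bar V_{h+1}-\theta_{h+1}V^+_{h+1})+4e_h .
\]
Unrolling this along $\mu\times\nu$ proves the upper bound.
\end{proof}

\subsection{Step 3: Bound the Regret}
We use the following form of the Hedge bound, proved in Appendix~\ref{app:tools}.

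\begin{lemma}\label{lem:hedge}
Let $p\in(1,2]$. Suppose that, given the past and $\nu^t$, each $X_t(\mu)$ has mean $U_t(\mu)$ and $\E|X_t(\mu)|^p\le\sigma^p$. With $\eta=(\ell/K)^{1/p}/\sigma$, the update in Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta/4$,
\[
\max_{\mu\in\Pi}\sum_{t}\big(U_t(\mu)-\langle w^t,U_t\rangle\big)\le5\sigma K^{1/p}\ell^{1-1/p}.
\]
\end{lemma}

By Lemma~\ref{lem:var}, this applies with $p=2$ and $\sigma=1$. Together with Lemma~\ref{lem:opt} it yields
\[
\theta_1\max_{\mu\in\Pi}\sum_t\big(V^{\mu\times\nu^t}-\E_{\mu'\sim w^t}V^{\mu'\times\nu^t}\big)
\le5\sqrt{K\ell}+4\sum_t\E_{\mu'\sim w^t}\E_{\mu'\times\nu^t}\sum_he^t_h(x_h).
\]
Azuma's inequality replaces each of the two sums of expectations by its realized value, with error $\BO(H\sqrt{K\ell})$ and failure probability $\delta/4$. By Lemma~\ref{lem:core}, Cauchy--Schwarz and \eqref{eq:dim},
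\[
\sum_te_h^t(x_h^t)\le2+\beta\sqrt{2dK}.
\]
Since $1/\theta_1=\BO(MH^3)$, the theorem follows. \qed

\section{Conclusion}
Exact disclosure of the opponent's policy can be replaced by a noisy one, at the same $\sqrt K$ rate, precisely when each signal is as accurate as one real transition about every event. For erasures and weak opponents, learning continues at a slower rate down to $\rho\approx\gamma^3$ and then fails abruptly.

Several questions remain. We locate the second threshold only within a factor $\BO(\log^2(1/\gamma))$, and we determine the middle exponent only in the limit $\gamma\to0$. Theorem~\ref{thm:mid} is tabular. We also do not know whether Assumption~\ref{ass:closed} can be weakened to the completeness assumption of \citet{zhan2022}.

\appendix

\section{Proofs of Lemmas~\ref{lem:core} and \ref{lem:hedge}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:core}}
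Let $D_k$ be the $k$-th summand in \eqref{eq:dim}, and let $L=C\log N$ for a large constant $C$. Put
\[
n_k=\big\lfloor\min\{K,\max\{1,1/(LD_k)\}\}\big\rfloor.
\]
Keep each $x_k$ independently with probability $1/n_k$, and give it weight $n_k$. The expected size is at most $2+2Ld$.

Fix $f\in\mathcal D_h$ and let $G=1+\sum_kf(x_k)^2$. Then $\E[1+\|f\|_\CC^2]=G$. Each term with $n_k>1$ is at most $n_kf(x_k)^2\le G/L$, and the other terms are deterministic. So the variance is at most $G^2/L$, and by Bernstein's inequality a deviation of $G/2$ has probability at most $2e^{-L/10}$.

Since $|\mathcal D_h|\le4N^2$, no such deviation occurs with probability at least $3/4$. By Markov's inequality, the size is at most $4+4Ld$ with probability at least $1/2$. Some subsample therefore has both properties. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}
Let $y_t=\clip(\eta X_t)$. For all real $x$, we have $e^{\pm\clip(x)}\le1\pm x+|x|^p$. Hence, conditionally on the past and $\nu^t$,
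\[
\E e^{-y_t(\mu)}\le e^{-\eta U_t(\mu)+\ell/K},\qquad
\E\langle w^t,e^{y_t}\rangle\le e^{\eta\langle w^t,U_t\rangle+\ell/K}.
\]
Apply Markov's inequality to the resulting $|\Pi|+1$ supermartingales. Except with probability $(|\Pi|+1)e^{-\ell}\le\delta/4$, for all $\mu$,
\[
\sum_ty_t(\mu)\ge\eta\sum_tU_t(\mu)-2\ell,\qquad
\sum_t\log\langle w^t,e^{y_t}\rangle\le\eta\sum_t\langle w^t,U_t\rangle+2\ell.
\]
The update rule gives $\sum_ty_t(\mu)\le\log|\Pi|+\sum_t\log\langle w^t,e^{y_t}\rangle$. Combining the three inequalities yields the bound $5\ell/\eta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A \emph{gadget} is a game of fixed length, with no rewards and no decisions of the player, that ends by outputting a sign. Different copies of a gadget use different states. They therefore have separate table entries and separate signals. At states where the opponent has no effect, its table holds a fixed action.

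\paragraph{Step 1: From a gadget to regret.}
The \emph{chain} built from a gadget has $n$ stages, and its state records a sign $\omega$, initially $+1$. In stage $i$ the player chooses a lane $a\in[A]$. The game then runs the copy of the gadget indexed by $(i,a,\omega)$ and multiplies $\omega$ by its output. The only reward is $(1+\omega)/2$, paid at the end. Let $\Pi$ contain the $A^n$ policies that follow a fixed sequence of lanes.

Each lane holds two copies of the gadget. Consider a joint law of their two tables and a real weight $\psi$. Let $Y_+,Y_-$ be the mean outputs of the copies given their tables, and let $z$ denote all their signals.

\begin{lemma}\label{lem:chain}
Suppose that
\[
|\psi|\le\Phi,\quad\E\psi=\E Y_\pm=0,\quad\E[\psi Y_\pm]=\tau,\quad\E\big[\E[\psi|z]^2\big]\le\chi.
\]
Let $\eps>0$ satisfy $\eps\Phi^n\le1/2$ and $K\eps^2(\chi+\Phi^2/A)^n\le1/8$. For every algorithm, some opponent with i.i.d.\ tables forces
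$\reg(K)\ge K\eps\tau^n/2-6\sqrt K$
in the chain, with probability at least $1/2$.
\end{lemma}

\begin{proof}
Under the null law $\mathbb P_0$, all lanes $(i,a)$ are independent draws from the given law. For $a^*\in[A]^n$, let $\mathbb P_{a^*}$ have density $1+\eps\prod_i\psi_{i,a_i^*}$ with respect to $\mathbb P_0$. In both cases the opponent draws afresh in each episode. Conditioning stage by stage shows that following $a^*$ has mean reward $(1+\eps\tau^n)/2$ under $\mathbb P_{a^*}$.

Fix the player's policy in one episode, and let $O$ be its observation. The likelihood of $O$ given the tables factors over lanes, so under $\mathbb P_0$ the lanes remain independent given $O$. The likelihood ratio of $O$ is therefore
\[
1+\eps\prod_i\widehat\psi_{i,a_i^*},\qquad\text{where }\widehat\psi_{i,a}=\E_0[\psi_{i,a}|O].
\]
In a lane that was not entered, $\widehat\psi_{i,a}=\E[\psi_{i,a}|z_{i,a}]$. One lane is entered in each stage, so
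\[
\frac1{A^n}\sum_{a^*}\E_0\prod_i\widehat\psi_{i,a_i^*}^2
\le\E_0\prod_i\Big(\frac{\Phi^2}A+\frac1A\sum_a\E[\psi_{i,a}|z_{i,a}]^2\Big)
\le(\chi+\Phi^2/A)^n.
\]
Now use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and the chain rule over episodes. For some $a^*$, the KL divergence of the player's whole transcript under $\mathbb P_0$ from that under $\mathbb P_{a^*}$ is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Under $\mathbb P_0$, each reward is a fair coin given the past, since $\E Y_\pm=0$. So under $\mathbb P_{a^*}$, the total realized reward is at most $K/2+2\sqrt K$, except with probability $1/4+e^{-8}$. By the Azuma--Hoeffding inequality, each of the following fails with probability at most $e^{-8}$:
\begin{itemize}
\item $\sum_tV^{\mu^t\times\nu^t}$ exceeds the realized reward by at most $2\sqrt K$;
\item $\sum_tV^{a^*\times\nu^t}\ge K(1+\eps\tau^n)/2-2\sqrt K$.
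\end{itemize}
The three events together prove the claim.
\end{proof}

\paragraph{Step 2: A witness of the violation.}
Discard signals that never occur, and let $v=2u-1$. The substitution $g\mapsto2g-1$ turns $u\notin\KC$ into
\[
\min_{g:Rg=v}\ \max_bR(g^2)(b)>1.
\]
The minimum is attained because the objective is coercive. By the minimax theorem, some distribution $\pi$ on $\B$ satisfies $\min_{g:Rg=v}\E g(z)^2>1$, where $b\sim\pi$ and $z\sim R(\cdot|b)$. Mixing in a small multiple of the uniform distribution, we may assume that $\pi$ has full support.

Let $g$ be the minimizer and put $\zeta=\E g(z)^2>1$. In $L^2$ of the signal law, $g$ is orthogonal to the kernel of $R$, so it lies in the range of the adjoint. Thus there is $f:\B\to\mathbb R$ with
\begin{equation}\label{eq:adj}
\E[f(b)|z]=g(z),\qquad\E[g(z)|b]=v(b).
\end{equation}

\paragraph{Step 3: Amplification on a tree.}
The gadget $\Gamma_1$ is a single node that outputs $+1$ with probability $u(b)$. The gadget $\Gamma_{j+1}$ has a root that enters one copy of $\Gamma_j$ with probability $u(b)$, and a second copy otherwise. The mean output of $\Gamma_j$ is a multilinear polynomial $L_j$ in the variables $y_i=v(b_i)$, one for each node:
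\[
L_1=y_{\rm root},\qquad L_{j+1}=\frac{1+y_{\rm root}}2L_j'+\frac{1-y_{\rm root}}2L_j''.
\]
Let the entries $b_i$ be i.i.d.\ from $\pi$. Write $L^v,L^f,L^g$ for the evaluations of a polynomial $L$ at $(v(b_i))_i$, $(f(b_i))_i$ and $(g(z_i))_i$. The two subtrees are independent with equal means, and their coefficients sum to one. Hence
\[
\Var(L^g_1)\ge\zeta-1>0,\qquad\Var(L^g_{j+1})=\frac{1+\zeta}2\Var(L^g_j).
\]
Choose $j$ with $\Var(L_j^g)\ge20$.

Let $\Gamma$ toss a fair coin and run either a copy of $\Gamma_j$ or a second copy with its output reversed. Its polynomial is $L=(L_j'-L_j'')/2$. All three evaluations of $L$ have mean zero, and $\E(L^g)^2=2\tau$ for some $\tau\ge5$. Multilinearity and \eqref{eq:adj} give $\E[L^f|z]=L^g$ and $\E[L^g|b]=L^v$. Therefore
\[
\E[L^fL^v]=\E[L^fL^g]=\E(L^g)^2=2\tau.
\]

\paragraph{Step 4: Bound the regret.}
Give the two copies of $\Gamma$ in a lane independent tables, and let $\psi$ be the average of their two values of $L^f$. Lemma~\ref{lem:chain} applies with $\chi=\tau$ and $\Phi=\max|\psi|$. Take
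\[
A=\lceil\Phi^2\rceil\ge5,\qquad\eps=\big(8K(\tau+1)^n\big)^{-1/2}.
\]
Both conditions on $\eps$ hold when $K\ge A^n$. Since $\tau/\sqrt{\tau+1}\ge2$, the regret is at least $(2^n/6-6)\sqrt K$. The gadget depends only on $u$ and $R$, and state labels can be reused across steps, so the size bounds hold. \qed

\section{Proof of Theorem~\ref{thm:mid}}\label{app:mid}

\paragraph{Step 1: An inequality for Markov chains.}
Consider a finite, time-inhomogeneous Markov chain started at $s_1$. Fix a step $h$ and $f:\SC\to[0,1]$, and let $m=\E f(s_h)$. For a node $i=(j,s)$ with $j\le h$, let $q_i$ be the probability of visiting it, and let $V_i$ be the expectation of $f(s_h)$ from it. For $j<h$, let $\Delta_i=\E|V_{i'}-V_i|$, where $i'$ is the random successor of $i$.

\begin{lemma}\label{lem:key}
For $3/2<p\le2$,
\[
\sum_{i\text{ before step }h}q_i^{3-p}\Delta_i^p\le\frac8{2p-3}\,m^{3-p}.
\]
\end{lemma}

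\begin{proof}
Let $\eps=2p-3\in(0,1]$. Nodes with $V_i=0$ have $\Delta_i=0$ and can be omitted. At any other node, write $x=V_i$ and $Y=V_{i'}$. Then $\E Y=x$ and $\E(Y-x)_+=\E(x-Y)_+=\Delta_i/2$.

\emph{One trajectory.} The function $y^{1+\eps}$ is convex, with second derivative at least $\eps x^{\eps-1}$ on $(0,x]$. So
\[
\E Y^{1+\eps}-x^{1+\eps}\ge\frac\eps2x^{\eps-1}\E(x-Y)_+^2\ge\frac\eps8x^{\eps-1}\Delta_i^2.
\]
Summing along the chain and using $\E f(s_h)^{1+\eps}\le m$ gives
\begin{equation}\label{eq:one}
\sum_iq_i\Delta_i^2V_i^{\eps-1}\le8m/\eps.
\end{equation}

\emph{Two trajectories.} Run two independent copies of the chain, and apply $\Psi(x,y)=xy\max\{x,y\}^\eps$ to their current values of $V$. The function $\Psi$ is convex in each argument separately, so this process is a submartingale. Suppose both copies are at $i$. Jensen's inequality and the bound $y\max\{x,y\}^\eps\ge yx^\eps+\eps x^\eps(y-x)_+$ give
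\[
\E\Psi(Y',Y)\ge\E\Psi(x,Y)\ge\Psi(x,x)+\frac\eps2x^{1+\eps}\Delta_i.
\]
Both copies visit $i$ with probability $q_i^2$. The final expectation of $\Psi$ is at most $m^2$, by independence. Hence
\begin{equation}\label{eq:two}
\sum_iq_i^2\Delta_iV_i^{1+\eps}\le2m^2/\eps.
\end{equation}

Apply H\"older's inequality with weight $p-1$ on \eqref{eq:one} and weight $2-p$ on \eqref{eq:two}. The exponents of $q_i$ and $m$ become $3-p$, and that of $\Delta_i$ becomes $p$. The exponent of $V_i$ is $(\eps-1)(p-1)+(1+\eps)(2-p)=0$.
\end{proof}

\paragraph{Step 2: Bound the $p$-th moment.}
For $1<p\le2$ and real $x,y$,
\[
|x+y|^p\le|x|^p+p\,\mathrm{sgn}(x)|x|^{p-1}y+2|y|^p.
\]
So a martingale with initial value $S_0$ and differences $D_i$ satisfies the inequality of \citet{vbe1965}:
\begin{equation}\label{eq:vbe}
\E\Big|S_0+\sum_iD_i\Big|^p\le\E|S_0|^p+2\sum_i\E|D_i|^p.
\end{equation}

Condition on the past and $\nu^t$, and consider the chain with the kernels $P_i$ of \eqref{eq:estE}. Let $q_h$ be its law at step $h$. We claim that
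\begin{equation}\label{eq:claim}
\E|\langle\widehat q_h,f\rangle|^p\le2\langle q_h,f\rangle^{3-p}\qquad\text{for all }f:\SC\to[0,1].
\end{equation}
This holds for $h=1$ because $p\ge3-p$. Assume it holds before step $h$. Taking $f$ to be an indicator gives $\E|\widehat q_i|^p\le2q_i^{3-p}$ at all earlier nodes. In the notation of Step 1, telescoping gives
\[
\langle\widehat q_h,f\rangle=m+\sum_{i\text{ before step }h}\widehat q_i\Big(\frac{\xi_i}\rho-1\Big)(P_i-P_i^0)V.
\]
When the nodes are ordered by step, the summands are martingale differences.

Let $\gamma'=2\gamma/(1-\gamma)$. The influence bound gives $|P_i-P_i^0|\le\gamma'P_i$ pointwise. Since $P_i-P_i^0$ has total mass zero, $|(P_i-P_i^0)V|\le\gamma'\Delta_i$. Also $\E|\xi_i/\rho-1|^p\le2\rho^{1-p}$. By \eqref{eq:vbe}, Lemma~\ref{lem:key} and \eqref{eq:cond},
\[
\E|\langle\widehat q_h,f\rangle|^p
\le m^p+8\gamma'^p\rho^{1-p}\sum_iq_i^{3-p}\Delta_i^p
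\le m^{3-p}\Big(1+\frac{64\gamma'^p\rho^{1-p}}{2p-3}\Big)\le2m^{3-p}.
\]
This proves \eqref{eq:claim}. One more use of \eqref{eq:vbe}, with $\sum_sq_{h,s}^{3-p}\le1$, gives
\[
\E\Big|\sum_s\widehat q_{h,s}\frac{\xi_{h,s}}\rho f(s)\Big|^p\le2+8\rho^{1-p}\le\big(10\rho^{-1/2}\big)^p.
\]
Take $f(s)=\bar r_{h,s}/(2H)$ and sum over $h$ by Minkowski's inequality. The $L^p$ norm of $X_t(\mu)$ is at most $\sigma=20H^2/\sqrt\rho$. Its mean $U_t(\mu)$ is the value of $\mu\times\nu^t$ in the model $(\widetilde P,\bar r)$.

\paragraph{Step 3: Bound the regret.}
Apply Hoeffding's inequality with a union bound over steps, triples, counts and subsets of $\SC$. With probability $1-\delta/4$, the true $P$ is an admissible choice of $\widetilde P$ in every episode. Then
\[
\TV\big(P_h(\cdot|x),\widetilde P_h(\cdot|x)\big)\le e_h(x),\qquad0\le r_h-\widetilde r_h\le e_h.
\]
Let $V_h$ and $\bar V_h$ be the value functions of $\mu\times\nu^t$ in the true and the optimistic model. The difference $U_t(\mu)-V^{\mu\times\nu^t}$ equals each of
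\[
\E_{\widetilde P}\sum_h\big[\bar r_h-r_h+(\widetilde P_h-P_h)V_{h+1}\big]
\quad\text{and}\quad
\E_P\sum_h\big[\bar r_h-r_h+(\widetilde P_h-P_h)\bar V_{h+1}\big].
\]
The first is nonnegative, because $V_{h+1}\in[0,H-1]$. The second is at most $3H^2\E_P\sum_he_h$, because $\bar V_{h+1}\in[0,2H^2]$.

Counting visits gives $\sum_te^t_h(x_h^t)=\BO(\sqrt{|\X|K\iota'})$. Lemma~\ref{lem:hedge} and the two applications of Azuma's inequality from Section~\ref{sec:proof} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:low2}}\label{app:low2}

Call two of the opponent's actions $\pm1$, and let any others act like $+1$. A \emph{coin node} produces the sign $b$ with probability $(1+\gamma)/2$, and $-b$ otherwise. Games in which the opponent acts only at coin nodes have influence at most $\gamma$.

An \emph{encoder} is a gadget with two laws $Q_+,Q_-$ on its table. We require that under $Q_\psi$ the output differs from $\psi$ with the same probability for both signs $\psi$. This probability is its \emph{error}. Its \emph{leakage} is the total variation distance between the two laws of its signals.

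Given an encoder, draw a uniform sign $\psi$, and draw the two tables of a lane independently from $Q_\psi$. Lemma~\ref{lem:chain} then applies with
\begin{equation}\label{eq:enc}
\Phi=1,\qquad\tau=1-2\cdot\text{error},\qquad\chi=2\cdot\text{leakage}.
\end{equation}
The last value is valid because $\E[\E[\psi|z]^2]\le\E|\E[\psi|z]|$, and the right side is the total variation distance between the two signal laws of the lane.

\subsection{Proof of Part (a)}
A single coin node with entry $\psi$ has $\tau=\gamma$ and leakage $\rho$. Take $A=\lceil1/\rho\rceil$, $\eps=1/2$ and $K=\lfloor(3\rho)^{-n}/2\rfloor$. Lemma~\ref{lem:chain} gives regret at least $K\gamma^n/4-6\sqrt K$. Since $3\rho<\gamma^2$, the first term dominates as $n\to\infty$. It is of order $K^{1-\log(1/\gamma)/\log(1/(3\rho))}$. The horizon is $\BO(n)$, and the numbers of states and actions do not depend on $n$. \qed

\subsection{Proof of Part (b)}

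\paragraph{Step 1: A reliable and hidden bit.}
Let $L=\lceil3/\gamma\rceil$. Run a walk on the integers from $0$, with a coin node at each pair of time and position. Stop when it reaches $\pm L$, and output its sign. If it has not stopped after $\lceil100L/\gamma\rceil$ steps, output a fair coin. Under $Q_\psi$, every coin node has entry $\psi$. Here and below, paths that finish early are padded with states that ignore the opponent.

The walk exits on the wrong side with probability at most $((1-\gamma)/(1+\gamma))^L\le e^{-6}$. Without the time limit, its expected exit time is at most $L/\gamma$ by Wald's identity, so it runs out of time with probability at most $1/100$. There are at most $2L\lceil100L/\gamma\rceil\le3208/\gamma^3$ coin nodes, so the leakage is at most $3208\rho/\gamma^3$. Both error and leakage are therefore at most $1/24$.

\paragraph{Step 2: Polarization.}
Suppose an encoder has error and leakage at most $x$. We transform it twice.

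First, write $\psi=\psi_1\psi_2$ with $\psi_1$ uniform. Run a copy that encodes $\psi_1$. Depending on its output, enter one of two copies that independently encode $\psi_2$, and output the product of the two signs. The error is at most $2x$. Let $G_\pm$ be the signal laws of the first copy, and $G'_\pm$ those of the other two together. The two signal laws of the new encoder differ by $\frac12(G_+-G_-)\otimes(G'_+-G'_-)$, so its leakage is at most $x\cdot2x$.

Second, take the majority of three runs of this new encoder. A decision tree does so with five copies, each independently encoding $\psi$. The error is at most $3(2x)^2$, and the leakage is at most $5\cdot2x^2$.

Both transformations keep the errors for the two signs equal. One round thus replaces $x$ by $12x^2$, and multiplies the length and the number of states per step by at most a constant. Starting from $x=1/24$, after $\lceil\log_2\log_2(8n)\rceil$ rounds we have $x\le1/(8n)$. For fixed $\gamma$, the resulting encoder has size $\mathrm{polylog}(n)$.

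\paragraph{Step 3: Bound the regret.}
By \eqref{eq:enc}, $\tau^n\ge3/4$ and $\chi\le1/4$. With $A=4$ and $\eps=1/2$, Lemma~\ref{lem:chain} applies for every $K\le2^{n-1}$. It gives $\reg(K)\ge3K/16-6\sqrt K$. \qed

\end{document}
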